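\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{result}{Main Results}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\p{\partial}
\def\la{\lambda}
\def\eps{\epsilon}
\def\mca{\mathscr A}
\def\mcd{\mathscr D}
\def\mci{\mathscr I}
\def\mcl{\mathscr L}
\def\mcp{\mathscr P}
\def\mcs{\mathscr S}
\def\mct{\mathscr T}
\def\id{\operatorname{Id}}
\def\dist{\operatorname{dist}}
\def\ramp{\operatorname{ramp}}

\begin{document}
\title[Convolutional networks for nonlinear waves]{Convolutional networks of polylogarithmic size for nonlinear wave propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct ReLU convolutional networks that approximate the source-to-solution map of a nonlinear acoustic wave equation, at all frequencies and for data of any fixed size. On a space-time grid with $n$ points per side, the error has the best order that the grid permits, and the depth is polylogarithmic in $n$. The medium enters only through a pointwise perceptron. For analytic or Gevrey media, the total number of weights is polylogarithmic as well. The wave speed may depend on time and on the solution. We also show that logarithmic depth is necessary.
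\end{abstract}
\maketitle

\section{Introduction}\label{sec-intro}
We ask how large a neural network must be in order to reproduce the response of a nonlinear acoustic medium. The model is
\begin{equation}\label{eqnon}
\begin{gathered}
\big(\p_t^2+c^2(t,x,u)\Delta\big)u+F(t,x,u)=f(t,x),\quad t\le T,\ x\in\R^3,\\
u=0,\quad t\le0,
\end{gathered}
\end{equation}
where $\Delta=-\sum\p_{x_i}^2$. The smooth functions $c>0$ and $F$ describe the medium, and the source $f$ has finite Sobolev regularity $H^s$. The associated inverse problem is to find the medium from pairs $(f,u)$; see Kurylev--Lassas--Uhlmann \cite{KLU} and Lassas--Uhlmann--Wang \cite{LUW} for uniqueness results. To treat it by machine learning, one needs a network that approximates the map $f\mapsto u$ and whose parameters represent $c$ and $F$.

Such a network was proposed by Uhlmann and Wang \cite{UW}. They take $c=c(x)$, a nonlinearity vanishing to second order at $u=0$, and small sources $\|f\|_{H^s}\le\eps$, $s>1$. Their Theorem 10.1 states that $M$ levels reproduce the high frequency part of the localized solution up to $C\eps^M$, in the $L^2$ norm with Fourier weight $\langle\zeta\rangle^{(s+1)/2}$. It gives no upper bound for the number $K$ of units per level. The units freeze the canonical relation on small cells, and the bound \cite[(10.1)]{UW} for the first level is $C\eps$ times the diameter of a cell. That argument therefore requires $K$ to grow like a power of the inverse accuracy.

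Among later works, Kothari--de Hoop--Dokmani\'c \cite{KDD} approximate a linear Fourier integral operator by a network that routes wave packets. Its routing does not depend on the input wave, and its relative error is $O(\la^{-1/2})$ at frequencies above $\la$. De Hoop--Lassas--Wong \cite{DLW} build networks from the boundary control method. For semilinear parabolic equations, Furuya--Taniguchi--Okuda \cite{FTO} and Schaeffer \cite{Sc} unroll the Picard iteration and reach accuracy $\delta$ with depth $O(\log^2(1/\delta))$. The number of weights in \cite{Sc} is a power of $1/\delta$. Logarithmic dependence on the resolution is known for linear elliptic equations, where Hei\ss--G\"uhring--Eigel \cite{HGE} emulate multigrid by convolutional networks. That approach rests on elliptic smoothing. For waves, unrolling an explicit scheme with $n$ time steps takes at least $n$ levels.

We show that polylogarithmic size is nevertheless possible for nonlinear waves. We are not aware of an earlier bound of this kind in the literature on neural networks for variable speed wave equations. Informally, the result is as follows.

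\begin{result}
Let $s>1$ if $c$ is independent of $u$, and $s>4$ otherwise. Fix any $A>0$. There is a ReLU convolutional network on a grid of $n^4$ points whose output $h(f;\Theta)$ satisfies, locally,
\[
\|u-h(f;\Theta)\|_{H^r}\le Cn^{-(s+1-r)},\qquad 1\le r\le s+1,
\]
for all data with $\|f\|_{H^s}+\|u\|_{H^{s+1}}\le A$. The network alternates a pointwise perceptron $\Theta$, which represents $(c,F)$, with a fixed block of $(\log n)^{O(1)}$ weights. It has $(\log n)^{O(1)}$ levels. The number of units per level is $n^{o(1)}$ for smooth media and $(\log n)^{O(1)}$ for analytic or Gevrey media. The order of the error is optimal, and for $r<s+1$ it cannot be reached with $o(\log n)$ levels.
\end{result}

The precise statements are Theorem \ref{thmmain} and Proposition \ref{proplow}. Compared with \cite{UW}, the frequency cut-off and the smallness of the data are removed, quasilinear equations are included, and the size of the network is bounded. The architecture is different from theirs: it uses only the ReLU function and dilated filters with two taps.

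The fixed block solves a linear wave equation at all times simultaneously. In the quasilinear case the rays depend on the source, so they cannot be stored in the weights. The block receives the speed as an input, traces the rays, and moves Gaussian wave packets along them. This needs access to memory at addresses that depend on the input, whereas a ReLU network is continuous and has fixed connections. We resolve this by a continuous sorting procedure that is exact on every packet with nonzero amplitude.

Several ingredients are borrowed. Alternating linear propagation with nonlinear interaction is the plan of \cite{UW}, and a shared pointwise block for the nonlinearity appears in \cite{FTO,Sc}. The parametrix is a discrete form of those of C\'ordoba--Fefferman \cite{CF}, Smith \cite{Sm} and Tataru \cite{Ta}; see Qian--Ying \cite{QY} for a related numerical method. Memory access by sorting is classical in parallel computing \cite{Ba,NS}, and soft exchanges in sorting networks are used in \cite{PBKD}. Packet sums are evaluated with the expansions of \cite{GS,AD}, and products are emulated as in Yarotsky \cite{Ya}. We do not analyze the training of the network.

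Section \ref{sec-inv} describes the data, and Section \ref{sec-ite} reduces the equation to $O(\log n)$ linear problems. The networks are defined in Section \ref{sec-net}, and routing is treated in Section \ref{sec-route}. We construct the parametrix in Section \ref{sec-lin} and turn it into a network in Section \ref{sec-conv}. Section \ref{sec-app} contains the approximation theorem and the lower bounds.

\section{The source problem}\label{sec-inv}
\subsection{The data}
Let $V\Subset(0,T)\times\R^3$ be open. We assume that $c,F$ are smooth and real, that $c$ is positive and bounded, and that $F(t,x,0)=0$. We treat two cases together:
\[
\text{(S)}\quad c \text{ is independent of } u \text{ and } s>1;\qquad\qquad \text{(Q)}\quad s>4.
\]
For $A>0$, let $\mcd(A)$ be the set of real pairs $(f,u)$ that solve \eqref{eqnon} and satisfy
\[
\operatorname{supp}f\subset V,\qquad \|f\|_{H^s(\R^4)}+\|u\|_{H^{s+1}((-\infty,T)\times\R^3)}\le A .
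\]
This includes the small data of \cite{UW}.

By Sobolev embedding and finite speed of propagation, these $u$ are uniformly bounded and supported in one compact subset of $(0,T]\times\R^3$, which we take to contain $V$. After scaling $t$ and $x$ separately and translating $x$, we have $T=2\pi$, and this set lies in $(0,2\pi]\times(0,2\pi)^3$. We multiply $c-1$ and $F$ by a cut-off function, compactly supported in $(0,\infty)\times(0,2\pi)^3\times\R$, that does not affect the equation for these $u$. We may then regard $x$ as a point of $\T^3=(\R/2\pi\Z)^3$. Write $z=(t,x)$. As in \cite{UW}, the solution is compared with the network after multiplication by a window, here any $\phi\in C_0^\infty((0,2\pi)^4)$.

Unless stated otherwise, constants depend only on $s,A,V,\phi$, on $\inf c$, and on bounds for finitely many derivatives of $c$ and $F$. We use the Moser estimate: composition with a smooth function preserves bounded subsets of $H^\varrho$ when $\varrho$ exceeds half the dimension \cite{Tay}.

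\subsection{The grid}
Let $n=2^m$ be large, $\tau=2\pi/n$ and $t_k=k\tau$. Let $G=(\tau\Z/2\pi\Z)^4$, with coordinates in $[0,2\pi)^4$. Tori and grids carry normalized measures, and $\|\cdot\|_G$ is the $L^2$ norm on $G$.

Fix a real $\varpi\in C_0^\infty(\R^4)$ with integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. The input of the network consists of the values on $G$ of the local averages $f_n=f*n^4\varpi(n\,\cdot)$. They satisfy
\begin{equation}\label{eqfn}
\|f-f_n\|_{L^2}\le Cn^{-s},\qquad \|f_n\|_{H^{s+1}}\le Cn,\qquad |f_n|\le Cn^2.
\end{equation}

For $v$ on $G$, let $Iv$ be its trigonometric interpolant with frequencies in $[-n/2,n/2)^4$, so that $\|Iv\|_{L^2}=\|v\|_G$. For $\varrho>2$ we have the standard estimates (see e.g.\ \cite{CHQZ})
\begin{align}
\|g\|_G&\le C\big(\|g\|_{L^2}+n^{-\varrho}\|g\|_{H^\varrho}\big)&&\text{on }(0,2\pi)\times\T^3,\label{eqsamp}\\
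\|g-Ig\|_{H^r}&\le Cn^{r-\varrho}\|g\|_{H^\varrho}&&\text{on }\T^4,\quad 0\le r\le\varrho.\label{eqtrig}
\end{align}
The second also holds on $\T^3$. The norm $\|Iv\|_{H^1}$ is equivalent to the one defined by difference quotients. Together with Bernstein's inequality, this gives
\begin{equation}\label{eqinv}
\|I(\phi v)\|_{H^r}\le Cn^{r-1}\big(\|v\|_G+\|\nabla_\tau v\|_G\big),\qquad 1\le r\le s+1,
\end{equation}
where $\nabla_\tau v$ collects the first difference quotients, omitting those across $t=2\pi$.

We also need an interpolation that respects causality. Let $d=\lceil s\rceil$. On $[t_k,t_{k+1}]$, $0\le k\le n-2$, let $\mci_tg$ be the polynomial in $t$ of degree $d$ that agrees with $g$ at $t_{k+1-d},\dots,t_{k+1}$. At negative nodes we use the value at $t_0$. Let $\mci$ be $\mci_t$ combined with the real part of trigonometric interpolation in $x$. If $g$ is independent of $t$ for $t\le0$, then
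\begin{equation}\label{eqint}
\|g-\mci_tg\|_{L^2}\le Cn^{-s}\|g\|_{H^s},\qquad \|g-\mci g\|_{L^2}\le Cn^{-s-1}\|g\|_{H^{s+1}}.
\end{equation}
The norms on the left are over $0<t<t_{n-1}$, and those on the right over $-1<t<2\pi$. The first estimate is the Bramble--Hilbert lemma for functions with values in $L^2(\T^3)$, and it also holds with $s+1$ in place of $s$. For the second, apply that version to the part of $g$ with spatial frequencies $|\xi|<n/2$, and apply \eqref{eqsamp} to the rest.

\section{The iteration scheme}\label{sec-ite}
Fix a $C^{10}$ function $\chi:\R^3\to[0,1]$, piecewise polynomial in $|\xi|^2$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. With $D=-i\nabla_x$, set
\[
\sigma(\xi)=|\xi|\chi(\xi/n),\qquad \Pi=\chi(2D/n).
\]
We write $\sigma$ also for $\sigma(D)$, so that $\sigma^2\Pi=\Delta\Pi$. Let $\mct$ be the space of real trigonometric polynomials on $\T^3$ of degree at most $3n$ in each variable. Restriction to the spatial grid is bounded on $\mct$ in $L^2$, uniformly in $n$.

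Choose $s_0\in(7/2,4)$, with $s_0<s-1/2$ in case (Q). Then $H^{s_0}(\T^3)\subset C^2$. Given $B$, we call a pair $(\mathsf a,\mathsf g)$ of real functions on $G$ \emph{admissible} if $|\mathsf g|\le n^3$ and $a=\mci\mathsf a$ satisfies
\begin{equation}\label{eqadm}
a\ge B^{-1},\qquad \|a(t)\|_{H^{s_0}}+\|\p_ta(t)\|_{H^{s_0}}\le B\quad\text{for almost every }t.
\end{equation}
For such a pair, consider the linear differential equation in $\mct$
\begin{equation}\label{eqlin}
\p_t^2w+a^2\sigma^2w=\mci\mathsf g,\qquad w(0)=\p_tw(0)=0.
\end{equation}

In case (Q) the iterates must produce admissible speeds. We ensure this with an activation that acts on frequency bands. Write $q\in\mct$ as $\sum_{j\ge0}q_j$, where $q_0$ contains the frequencies $|\xi|<2$ and $q_j$, $j\ge1$, those with $2^j\le|\xi|<2^{j+1}$. Put
\[
Rq=\sum_j\frac{q_j}{\max\big(1,\,2^{j(s-1/2)}\|q_j\|_{L^2}/A'\big)} .
\]
This is the projection onto a product of balls, so it is $1$-Lipschitz in $L^2$. Its range is bounded in $H^{s_0}$. By the trace theorem we can fix $A'=CA$ so that $R$ leaves $\Pi\p_tu(t)$ unchanged for all $(f,u)\in\mcd(A)$ and all $t$. In case (S) we set $R=\id$. Finally, define
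\[
\bar w(t)=\int_0^t\mci_t(R\p_tw)\,dt',\qquad \Phi(\mathsf a,\mathsf g)=\big(\bar w|_G,\ \Pi w|_G\big).
\]

\begin{prop}\label{propite}
There is $B$ with the following property. Let $(f,u)\in\mcd(A)$ and $u^{(0)}=0$. Suppose that for $j\ge0$ we have, pointwise on $G$,
\[
|\mathsf a^{(j)}-c(z,u^{(j)})|\le n^{-s-5},\qquad |\mathsf g^{(j)}-f_n+F(z,u^{(j)})|\le n^{-s-5},
\]
and that whenever $(\mathsf a^{(j)},\mathsf g^{(j)})$ is admissible,
\[
|(u^{(j+1)},v^{(j+1)})-\Phi(\mathsf a^{(j)},\mathsf g^{(j)})|\le n^{-s-5}.
\]
Then all these pairs are admissible, and for $j\ge sm+1$,
\[
\|\phi u-I(\phi v^{(j)})\|_{H^r(\T^4)}\le Cn^{r-s-1},\qquad 1\le r\le s+1.
\]
\end{prop}

\begin{proof}
We prove admissibility by induction. The function $u^{(j)}$ is within $n^{-s-5}$ of the restriction of the preceding $\bar w$, taken to be zero if $j=0$. In case (Q), $\bar w$ and $\p_t\bar w$ are bounded in $H^{s_0}$ by a constant depending only on $A$ and $s$. Hence $t\mapsto c(t,\cdot,\bar w(t))$ is bounded and Lipschitz with values in $H^{s_0}$, with constants independent of $B$. In case (S) this is trivially true.

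Interpolation in $x$ preserves these bounds by \eqref{eqtrig}. So does $\mci_t$, whose derivative is a bounded combination of difference quotients. The error $O(n^{-s-5})$ in $\mathsf a^{(j)}$ contributes $O(n^{s_0+1-s-5})=o(1)$ to the norms in \eqref{eqadm}. Also $a-c(z,\bar w)=o(1)$ uniformly, and $|\mathsf g^{(j)}|\le Cn^2$. This determines $B$.

Next we estimate the error. Let $\|\cdot\|_\gamma$ denote the $L^2$ norm of $e^{-\gamma t}$ times a function, either on $G$ or on $(0,t_{n-1})\times\T^3$. For $n\ge\gamma$, the operator $\mci$ is bounded between these norms uniformly in $\gamma$. Put $E_j=\|u^{(j)}-u\|_\gamma$, computed on $G$, and let $w$ solve \eqref{eqlin} for the $j$-th pair. With $b=c^2(z,u)$, the difference $e=w-\Pi u$ has zero initial data and satisfies
\begin{equation}\label{eqerr}
\p_t^2e+a^2\sigma^2e=\big(\mci\mathsf g^{(j)}-\Pi(f-F(z,u))\big)+(b-a^2)\Delta\Pi u+[\Pi,b]\Delta u .
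\end{equation}
We claim that the right side has $\|\cdot\|_\gamma$ norm at most $C(E_j+n^{-s})$, with $C$ independent of $\gamma$.

For the first term, use \eqref{eqfn}, apply \eqref{eqint} to $f_n-F(z,u)$, and use that $F$ is Lipschitz. For the second term in case (Q), $\Delta u$ and $\Delta\Pi u$ are bounded functions, and $\|c(z,u)-a\|_\gamma\le C(E_j+n^{-s})$ by \eqref{eqint}. In case (S), $c$ is smooth, so $|c-a|\le Cn^{-s}$, while $\Delta\Pi u$ is bounded in $L^2$.

For the third term, let $b_1=\chi(8D/n)b$. The difference $b-b_1$ is $O(n^{-s})$, in $L^2$ in case (Q) and in $L^\infty$ in case (S). Its contribution is thus $O(n^{-s})$. The kernel of $\Pi$ has first absolute moment $O(1/n)$, so $[\Pi,b_1]$ has norm at most $Cn^{-1}\|\nabla_xb\|_\infty$ on $L^2(\T^3)$. This commutator annihilates the frequencies $|\xi|\le n/4$, and the remaining part of $\Delta u$ is $O(n^{1-s})$ in $L^2$. The claim follows.

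Differentiate the energy $\|\sigma e\|^2+\|a^{-1}\p_te\|^2$ and use \eqref{eqadm}. For large $\gamma$, Gronwall's inequality and Cauchy--Schwarz give
\begin{equation}\label{eqen}
\sup_te^{-\gamma t}\big(\|\sigma e(t)\|_{L^2}+\|\p_te(t)\|_{L^2}\big)\le C\gamma^{-1/2}(E_j+n^{-s}).
\end{equation}
Moreover,
\[
\bar w-\Pi u=\int_0^t\mci_t(R\p_tw-R\Pi\p_tu)\,dt'+\int_0^t(\mci_t-\id)\Pi\p_tu\,dt',
\]
and $\|\Pi u-u\|_G\le Cn^{-s-1}$ by \eqref{eqsamp}. Since $R$ is $1$-Lipschitz, \eqref{eqen} and \eqref{eqint} yield
\begin{equation}\label{eqcontr}
E_{j+1}\le C\gamma^{-1/2}E_j+Cn^{-s}.
\end{equation}

Fix $\gamma$ with $C\gamma^{-1/2}\le1/2$. Then $E_j\le Cn^{-s}$ for $j\ge sm$. For these $j$, \eqref{eqen} shows that $\Pi e$ and all its first derivatives are $O(n^{-s})$ in $L^\infty_tL^2_x$. Hence $v^{(j+1)}-\Pi^2u$ and its difference quotients are $O(n^{-s})$ in $\|\cdot\|_G$, and \eqref{eqinv} applies. Finally, $\|I(\phi\Pi^2u)-\phi u\|_{H^r}\le Cn^{r-s-1}$ by \eqref{eqtrig}.
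\end{proof}

\section{Dilated convolutional networks}\label{sec-net}
Let $\rho(y)=\max(y,0)$, applied to each component. A \emph{network} on $G$ with $M$ levels and $K$ units per level is a recursion
\begin{equation}\label{eqnet}
h^{(l+1)}(z)=\rho\big(\mathsf A_lh^{(l)}(z)+\mathsf B_lh^{(l)}(z+\mathsf d_l)+\mathsf b_l\big),\qquad 0\le l<M,
\end{equation}
for functions $h^{(l)}:G\to\R^K$. The weights are the entries of the matrices $\mathsf A_l,\mathsf B_l$ and the vectors $\mathsf b_l$. They do not depend on $z$. The offset $\mathsf d_l$ is $\pm2^i\tau$ times a coordinate vector, as for the dilated filters of \cite{YK}. The level $h^{(0)}$ consists of the input functions, the four coordinates of $z$, and zeros. Each output is a linear combination of the components of $h^{(M)}$. If all $\mathsf B_l$ vanish, the network is an ordinary \emph{perceptron}, applied at each point.

It is easier to describe networks as programs. Let $N\ge n^4$ be a power of two. An \emph{address} is an integer $0\le j<N$, whose lowest $4m$ binary digits specify a point of $G$. A \emph{register} is a real function of the address. A \emph{program} starts with registers holding the inputs and the digits of the address. Each instruction forms a new register from earlier ones $v,v'$, by one of the rules
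\[
c_1v+c_2v'+c_3,\quad \rho(v),\quad vv',\quad \cos v,\quad e^{-\rho(v)},\quad \max(v,1)^{-1/2},\quad j\mapsto v(j\oplus2^i).
\]
Here $c_1,c_2,c_3$ are constants and $\oplus2^i$ flips the $i$-th digit. We call the last rule an \emph{exchange}. Inputs and outputs occupy the first $n^4$ addresses, and complex numbers use two registers. A program has \emph{size} $L\ge m$ on a set of inputs if it has at most $L$ instructions, $N\le Ln^4$, and all its constants and register values are bounded by $2^L$ on this set.

Maxima, minima and $\ramp(y)=\rho(y)-\rho(y-1)$ take a few instructions. If $0<y<2^\ell$ and $\dist(y,\Z)\ge1/8$, the digits $b_i$ of $\lfloor y\rfloor$ are obtained exactly by
\begin{equation}\label{eqbits}
b_i=\ramp(8(y-2^i)),\qquad y\leftarrow y-2^ib_i,\qquad i=\ell-1,\dots,0.
\end{equation}
For an integer $y$, apply this to $y+1/2$.

\begin{lemma}\label{lemprog}
A program of size $L$ is reproduced to within $2^{-L}$, uniformly on its set of inputs, by a network with weights in $[-2,2]$ and at most $CL^{p_0}$ levels and units. Here $C$ and $p_0$ are absolute. If the program has no exchanges, the network is a perceptron.
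\end{lemma}

\begin{proof}
On values bounded by $2^L+1$, each instruction is $2^{L+2}$-Lipschitz in the supremum norm. An error $2^{-CL^2}$ in every instruction therefore changes the output by at most $2^{-L-1}$.

The three special functions can be computed to this accuracy by $O(L^2)$ affine, ReLU and product instructions, with values at most $2^{CL}$. For $e^w$, where $w=iv$ or $w=-\rho(v)$, square $1+2^{-\ell}w$ repeatedly $\ell=CL^2$ times. The error is $O(|w|^22^{-\ell})$. For $y^{-1/2}$, $y\ge1$, iterate $x\leftarrow x(3-yx^2)/2$ from $x=2^{-L-1}$. The number $x\sqrt y\in(0,1]$ grows by a factor at least $11/8$ until it exceeds $1/2$. After that, its distance to $1$ is multiplied by at most $5/8$ in each step.

Regard a register as $N/n^4$ functions on $G$. An exchange in one of the higher digits permutes these functions. An exchange in a lower digit $b$ has the form $(1-b)v(z+\mathsf d)+bv(z-\mathsf d)$. The lower digits are found from $z$ by \eqref{eqbits}, and the higher ones are constants.

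We now have $O(L^3)$ instructions, and we use the same Lipschitz argument to remove the products. By polarization and scaling it suffices to square $y\in[0,1]$. As in \cite{Ya}, we truncate the series $y^2=y-\sum_{i\ge1}4^{-i}\Lambda_i(y)$, where $\Lambda_i$ is the $i$-th iterate of $y\mapsto2\min(y,1-y)$. Polynomially many terms suffice.

Only affine maps, shifts and $\rho$ remain. Produce large constants by repeated doubling, and store each function as its positive and negative parts, which pass unchanged through $\rho$. Each instruction is then one level of \eqref{eqnet}.
\end{proof}

\section{Routing by continuous networks}\label{sec-route}
A continuous program cannot round every real number to an integer. It can, however, offer two candidates and give positive weight only to those that are integers.

\begin{lemma}\label{lemround}
With $O(m)$ instructions one can assign to each real $|y|\le n^C$ two numbers $r_0,r_1\in[y-1,y+1]$ and two weights $\omega_0,\omega_1\ge0$, such that $\omega_0+\omega_1=1$ and $r_i\in\Z$ whenever $\omega_i\ne0$.
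\end{lemma}

\begin{proof}
After adding an integer, we have $0<y<2^\ell-1$ with $\ell=O(m)$. The successive reflections $y\leftarrow\min(y,2^i-y)$, $i=\ell,\dots,0$, compute $\dist(y,\Z)$. Set $\omega_0=\ramp(4\dist(y,\Z)-1/2)$. Let $r_0$ and $r_1$ be the sums $\sum2^ib_i$ obtained from \eqref{eqbits} for $y$ and for $y+1/2$, clipped to $[y-1,y+1]$. If $\omega_0\ne0$, then $\dist(y,\Z)>1/8$. If $\omega_1\ne0$, then $\dist(y+1/2,\Z)>1/8$.
\end{proof}

To round a vector with $\ell$ components, we make $2^\ell$ copies of the computation that follows and add their results with the products of these weights. Copies of weight zero may carry meaningless addresses. The next proposition shows that they do not disturb the others.

\begin{prop}\label{proproute}
Let $\mathsf k,v$ be registers on $N\le n^C$ addresses. With $O(m^2)$ instructions on $4N$ addresses, one can perform exactly the following operations.
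\begin{enumerate}
\item Reading: form a register that equals $v(\mathsf k(j))$ at every $j$ for which $\mathsf k(j)$ is an address.
\item Accumulation: form the register $i\mapsto\sum_{\mathsf k(j)=i}v(j)$, provided that $v(j)=0$ whenever $\mathsf k(j)$ is not an address.
\end{enumerate}
All values that occur are bounded by $n^{C'}(1+\max|\mathsf k|+\max|v|)$.
\end{prop}

\begin{proof}
Call $\mathsf k(j)$ the key and $v(j)$ the load. Assume first that every nonzero load has an integer key. We show how to compute
\begin{equation}\label{eqdom}
\sum_{i:\,\mathsf k(i)<\mathsf k(j)}v(i)\qquad\text{at every $j$ with }\mathsf k(j)\in\Z+\tfrac12 .
\end{equation}
Batcher's bitonic network \cite{Ba} sorts $N$ real numbers in $\ell=O(\log^2N)$ rounds. Each round pairs $j$ with $j\oplus2^i$ for a fixed $i$, and places the smaller number of each pair on a side determined by two digits of $j$. We apply it to the keys, using exact minima and maxima. Let $\mathsf k^*$ be the resulting nondecreasing sequence.

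Suppose a pair has keys $(k,k')$, and the first position is to receive the minimum. Put $\theta=\ramp(8\ell(k-k'))$, and replace the loads $(v,v')$ by
\[
\big((1-\theta)v+\theta v',\ \theta v+(1-\theta)v'\big).
\]
If $\theta$ is $0$ or $1$, the loads follow their keys. Otherwise $|k-k'|<1/(8\ell)$. Consequently the $\ell$ rounds act on the loads by a doubly stochastic matrix $\Gamma$ such that
\[
\Gamma_{lj}\ne0\quad\Longrightarrow\quad|\mathsf k^*(l)-\mathsf k(j)|\le1/8 .
\]
The transpose $\Gamma^t$ is applied by using the stored $\theta$ in reverse order.

The partial sums $(\Sigma v)(l)=\sum_{l'\le l}v(l')$ take $O(m)$ instructions. Indeed, keep the partial sum and the total within blocks of length $2^i$, and merge neighboring blocks by one exchange. Now
\[
(\Gamma^t\Sigma\Gamma v)(j)=\sum_iv(i)\sum_{l'\le l}\Gamma_{lj}\Gamma_{l'i},
\]
where the inner sum is over both $l$ and $l'$. If $\mathsf k(j)\in\Z+1/2$ and $v(i)\ne0$, then $|\mathsf k(i)-\mathsf k(j)|\ge1/2$. So for each nonzero product $\Gamma_{lj}\Gamma_{l'i}$, we have $l'\le l$ if and only if $\mathsf k(i)<\mathsf k(j)$. Since the columns of $\Gamma$ sum to one, we obtain \eqref{eqdom}.

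We apply this to three blocks of $N$ addresses, with zero loads on a fourth. For reading, the blocks carry the pairs of key and load
\[
(i,v(i)),\qquad(i+1,-v(i)),\qquad(\mathsf k(j)+\tfrac12,0),
\]
and \eqref{eqdom} equals $v(\mathsf k(j))$ on the third block. For accumulation they carry $(\mathsf k(j),v(j))$, $(i+\frac12,0)$ and $(i-\frac12,0)$, and we subtract the results on the last two blocks. Moving data between blocks takes a bounded number of exchanges. The bound on the values follows because each round is an averaging.
\end{proof}

We call a map \emph{fast} if it is computed by a program of size $Cm^p$ with an absolute exponent $p$. Consider arrays with $O(n^4m^{p})$ entries, indexed by tuples of integers written in binary. By Proposition \ref{proproute}, a round in which every entry does the same short computation and reads a few computed addresses is fast. Partial sums and the radix two Fourier transform in any index consist of $O(m)$ such rounds. In particular, sums, products, $L^2$ norms and the Fourier multipliers used in this paper are fast on trigonometric polynomials on $\T^3$ of degree $O(nm)$, \emph{simultaneously at all $n$ times $t_k$}.

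\section{The linear propagation of wave packets}\label{sec-lin}
Let $a$ come from an admissible pair. For $Y=(p,q)=(\sigma w,\p_tw)$, equation \eqref{eqlin} reads
\begin{equation}\label{eqsys}
\p_tY=\mcl(t)Y+(0,\mci\mathsf g),\qquad\mcl(t)(p,q)=(\sigma q,-a^2\sigma p).
\end{equation}
By the energy estimate, its propagator is uniformly bounded on $L^2$. Let $U_k$ be the propagator on $\mct^2$ from $t_k$ to $t_{k+1}$. The orthogonal projection $\Pi_\mct$ onto $\mct^2$ commutes with $\mcl(t)$.

The map $J(t)Y=q+ia(t)p$ is a real linear isomorphism from pairs of real $L^2$ functions to complex $L^2$ functions. For any $Y(t)$, with $v=JY$, direct calculation gives
\begin{equation}\label{eqdiag}
J(\p_t-\mcl)Y=(\p_t-ia\sigma)v-\big(a[\sigma,a]+i\p_ta\big)p .
\end{equation}
The last operator is uniformly bounded on $L^2$. Indeed $\sigma(\xi)$ is uniformly Lipschitz, so $\|[\sigma,a]\|\le C\sum|\xi||\hat a(\xi)|\le CB$.

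Let $\la_0$ be the least power of $4$ with $\la_0\ge m^2$. In what follows, $\la=\mu^2$ runs over the powers of $4$ in $[\la_0,7n]$. Let $\Pi_\la$ project onto the frequencies $\la\le|\xi|<4\la$, and $\Pi_0$ onto $|\xi|<\la_0$. These projections sum to the identity on $J(t)\mct^2$.

For a profile $\psi$ on $\R^3$ and $(y,\eta)\in\T^3\times\R^3$, let $\psi_{y,\eta}$ be the periodization in $x$ of
\[
\mu^{3/2}\psi(\mu(x-y))e^{i\eta\cdot(x-y)}.
\]
Let $\psi^0$ be the Gaussian for which $\psi^0_{y,\eta}$ has Fourier coefficients
\begin{equation}\label{eqgauss}
\pi^{-3/4}\mu^{-3/2}e^{-|\xi-\eta|^2/(2\la)}e^{-iy\cdot\xi},\qquad\xi\in\Z^3.
\end{equation}
Integrating first in $y$ and then in $\eta$, we find
\begin{equation}\label{eqres}
v=\iint\langle v,\psi^0_{y,\eta}\rangle\,\psi^0_{y,\eta}\,dy\,d\eta .
\end{equation}
Distances in phase space are measured in the variables $(y,\eta/\la)$. A family of profiles is called \emph{bounded} if $|\p^\alpha\psi(X)|\le C\langle X\rangle^{-4}$ for $|\alpha|\le4$.

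\begin{lemma}\label{lembessel}
Suppose that each ball of radius $1/\mu$ contains at most $N_0$ of the points $(y_\nu,\eta_\nu)$, and that the profiles $\psi^\nu$ are bounded. Then $\|\sum b_\nu\psi^\nu_{y_\nu,\eta_\nu}\|_{L^2}^2\le CN_0\sum|b_\nu|^2$.
\end{lemma}

\begin{proof}
After four integrations by parts, the inner product of the packets with indices $\nu,\nu'$ is at most
\[
C\langle(\eta_\nu-\eta_{\nu'})/\mu\rangle^{-4}\sum_{l\in2\pi\Z^3}\langle\mu(y_\nu-y_{\nu'}+l)\rangle^{-4}
\]
in absolute value. The sum over $\nu'$ is at most $CN_0$, and Schur's test applies.
\end{proof}

We now define the rays at frequency $\la$. Put $a_k=\chi(D/\mu)a(t_k)$. Since $a(t_k)$ is bounded in $C^2$ and $\la\tau\le C$,
\begin{equation}\label{eqak}
|a(t)-a_k|\le C/\la\quad(t_k\le t\le t_{k+1}),\qquad|\p^\alpha a_k|\le C_\alpha(1+\mu^{|\alpha|-2}).
\end{equation}
With large powers of two $C_1,C_2$, set
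\[
\Omega=\T^3\times\{\la/C_1\le|\eta|_\infty\le C_1\la\},\qquad\sigma_\la(\xi)=\sigma(\xi)\chi\big(\xi/(C_2\la)\big)\big(1-\chi(C_2\xi/\la)\big).
\]
Let $\kappa$ be a power of two comparable to a small constant times $1/m$. Divide $\Omega$ into cells with sides $2\pi\kappa/\mu$ in $y$ and $\kappa\mu$ in $\eta$. There are $O(m^6\la^3)$ cells, indexed by $\nu$, and each has measure $\kappa^6$. Starting from the lower corner of a cell and $\theta_0=0$, define
\begin{equation}\label{eqray}
\begin{gathered}
y_{k+1}=y_k-\tau a_k(y_k)\nabla\sigma_\la(\eta_k),\qquad\eta_{k+1}=\eta_k+\tau\sigma_\la(\eta_k)\nabla a_k(y_k),\\
\theta_{k+1}=\theta_k+\tau a_k(y_k)\big(\sigma_\la(\eta_k)-\eta_k\cdot\nabla\sigma_\la(\eta_k)\big).
\end{gathered}
\end{equation}
Linear interpolation in $t$ gives functions $y_\nu(t),\eta_\nu(t),\theta_\nu(t)$.

The first line is Euler's scheme for the flow $\Psi_t$ of the Hamiltonian that equals $-a_k(y)\sigma_\la(\eta)$ on $[t_k,t_{k+1})$. In the variables $(y,\eta/\la)$ its vector field is uniformly bounded and Lipschitz. Thus $\Psi_t$ preserves measure and is uniformly bi-Lipschitz, and the rays \eqref{eqray} stay within $C\tau$ of its trajectories. For large $n$ we have $\tau\le\kappa/\mu$. At every time, the points $(y_\nu(t),\eta_\nu(t))$ therefore satisfy the hypothesis of Lemma \ref{lembessel} with $N_0=C\kappa^{-6}$.

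Since $0\le\sigma_\la(\eta)\le|\eta|$, the length $|\eta|$ changes along exact or discrete rays by a bounded factor independent of $C_1,C_2$. We choose $C_1$ so that $\Psi_t(\Omega)$ always contains $\{\la/2\le|\eta|\le8\la\}$. We then choose $C_2$ so that $\sigma_\la=\sigma$ within distance $\la/C$ of every $\eta_\nu(t)$.

Define the operators
\begin{equation}\label{eqSA}
\begin{gathered}
W_\la(t)b=\kappa^3\sum_\nu b_\nu e^{i\theta_\nu(t)}\psi^0_{y_\nu(t),\eta_\nu(t)},\\
\mcs(t)\big(v_0,(b^\la)_\la\big)=\Pi_\mct J(t)^{-1}\Big(\Pi_0v_0+\sum_\la W_\la(t)b^\la\Big),\\
\mca_kY=\Big(\Pi_0J(t_k)Y,\ \big(W_\la(t_k)^*\Pi_\la J(t_k)Y\big)_\la\Big),
\end{gathered}
\end{equation}
and put $\mcs_k=\mcs(t_k)$. The coefficients carry the norm of $L^2\oplus\bigoplus_\la\ell^2$.

\begin{prop}\label{proppar}
If $m\kappa$ is sufficiently small, then
\[
\|\mca_k\|\le C,\qquad\|\mcs_k\mca_k-\id\|_{\mct^2\to\mct^2}\le\tfrac18,\qquad\|\mcs_{k+1}-U_k\mcs_k\|\le Cm^2\tau .
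\]
\end{prop}

\begin{proof}
Lemma \ref{lembessel} gives $\|W_\la(t)\|\le C$, which proves the first estimate.

For the second, apply \eqref{eqres} to $\Pi_\la v$. By \eqref{eqgauss}, the integral outside $\Psi_{t_k}(\Omega)$ has norm at most $Ce^{-\la/C}\|v\|$. In the remaining integral, change variables by $\Psi_{t_k}$ and parametrize each cell by $\omega\in[0,1)^6$. The integral becomes
\[
\int_{[0,1)^6}W^\omega(W^\omega)^*\Pi_\la v\,d\omega,\qquad W^\omega b=\kappa^3\sum_\nu b_\nu\psi^0_{y'_\nu,\eta'_\nu},
\]
where $(y'_\nu,\eta'_\nu)$ is the image of the point $\omega$ of cell $\nu$. This point is within $C\kappa/\mu$ of $(y_\nu(t_k),\eta_\nu(t_k))$. Up to a factor of modulus one, $\psi^0_{y'_\nu,\eta'_\nu}$ is therefore a packet centered at $(y_\nu(t_k),\eta_\nu(t_k))$ with profile $\psi^0+\kappa\psi^\nu$, where the $\psi^\nu$ are bounded. Factors of modulus one cancel in $W^\omega(W^\omega)^*$. Lemma \ref{lembessel} now yields
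\[
\|W_\la(t_k)W_\la(t_k)^*\Pi_\la-\Pi_\la\|\le C\kappa+Ce^{-\la/C},
\]
with $C$ independent of $\kappa$. There are $O(m)$ values of $\la$, all at least $m^2$, so the second estimate follows by summation.

For the third, we first show that
\begin{equation}\label{eqW}
\|(\p_t-ia\sigma)W_\la(t)\|\le C,\qquad t_k<t<t_{k+1}.
\end{equation}
We may replace $a\sigma$ by $a_k\sigma_\la$. Indeed $(a-a_k)\sigma_\la$ is bounded by \eqref{eqak}, and $(\sigma-\sigma_\la)W_\la$ has norm at most $n^Ce^{-\la/C}\le C$ by the choice of $C_2$.

Fix a packet, with center $(y,\eta)$ at time $t$. The operator $a_k\sigma_\la$ acts on its profile as $a_k(y+X/\mu)\sigma_\la(\eta+\mu D_X)$. Expand
\begin{align*}
a_k(y+X/\mu)&=a_k(y)+\mu^{-1}X\cdot\nabla a_k(y)+\la^{-1}r_1(X),\\
\sigma_\la(\eta+\mu\Xi)&=\sigma_\la(\eta)+\mu\,\Xi\cdot\nabla\sigma_\la(\eta)+r_2(\Xi).
\end{align*}
By \eqref{eqak} and $|\p^\alpha\sigma_\la|\le C\la^{1-|\alpha|}$, the functions $r_1,r_2$ and their derivatives up to order four grow at most quadratically, with uniform constants. The operator is the sum of
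\begin{equation}\label{eqmainpart}
a_k(y)\sigma_\la(\eta)+\mu^{-1}\sigma_\la(\eta)\nabla a_k(y)\cdot X+\mu a_k(y)\nabla\sigma_\la(\eta)\cdot D_X
\end{equation}
and the remainder
\[
a_k(y+X/\mu)r_2(D_X)+\big(X\cdot\nabla a_k(y)+\mu^{-1}r_1\big)\nabla\sigma_\la(\eta)\cdot D_X+\la^{-1}\sigma_\la(\eta)r_1 .
\]
The remainder maps $\psi^0$ to a bounded family of profiles.

On the other hand, $-i\p_t$ acts on the profile as
\[
\dot\theta-\dot y\cdot\eta+\mu^{-1}\dot\eta\cdot X-\mu\dot y\cdot D_X .
\]
By \eqref{eqray}, this equals \eqref{eqmainpart} at $t=t_k$. On the rest of the interval the coefficients differ by $O(\la\tau)=O(1)$. Lemma \ref{lembessel} gives \eqref{eqW}.

We also have $\|a\sigma\Pi_0\|\le Cm^2$. Summing over $\la$ and using \eqref{eqdiag}, we get $\|(\p_t-\mcl)\mcs(t)\|\le Cm^2$. Duhamel's formula on $[t_k,t_{k+1}]$ completes the proof.
\end{proof}

\section{The propagation network in phase space}\label{sec-conv}
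We can now build the fixed block.

\begin{prop}\label{propblock}
There is a network with weights in $[-2,2]$ and at most $Cm^p$ levels and units, $p$ absolute, that computes $\Phi(\mathsf a,\mathsf g)$ with pointwise error at most $n^{-s-5}$ for every admissible pair. It depends only on $n,s,A$ and $B$.
\end{prop}

\begin{proof}
By Lemma \ref{lemprog} it suffices to give a fast approximation. We call an error \emph{negligible} if it can be made $O(n^{-\ell})$, for any prescribed $\ell$, by enlarging constants only. All steps are carried out for all $k$ at once.

\emph{Step 1: a single time step.} The values $Y_k=Y(t_k)$ of the solution of \eqref{eqsys} satisfy $Y_0=0$ and
\begin{equation}\label{eqrec}
(\mcp Y)_k:=Y_k-U_{k-1}Y_{k-1}=g_k,\qquad1\le k\le n-1,
\end{equation}
where $g_k$ is the value at $t_k$ of the solution with zero data at $t_{k-1}$.

On $[t_k,t_{k+1}]$, the functions $a$ and $\mci\mathsf g$ are polynomials in $t$ of degree $d$. Continuing them to the complex disc $|t-t_k|\le2\tau$, we have $\|\mcl(t)\|\le Cn$ there. Solutions are thus bounded on the disc by $C(\|Y_k\|+\tau\max|\mathsf g|)$. By Cauchy's estimate, their Taylor polynomials of degree $Cm$ have negligible error on $[t_k,t_{k+1}]$, relative to this bound. The Taylor coefficients follow recursively from \eqref{eqsys} by products and Fourier multipliers. Hence $g_k$, the action of $U_k$, and $\int_{t_k}^{t_{k+1}}q\,dt$ for given $Y_k$ are fast, up to negligible errors.

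\emph{Step 2: the rays.} For $\zeta_k=(y_k,\eta_k/\la)\in\R^6$, the recursion \eqref{eqray} has the form
\[
\zeta_k=\zeta_0+\tau\sum_{l<k}H_l(\zeta_l),
\]
with $H_l$ uniformly bounded and Lipschitz. For a suitable $C$, the right side is a contraction with ratio $1/2$ in the norm $\max_ke^{-Ct_k}|\zeta_k|$. Thus $O(m)$ iterations give negligible error, even if $H_l$ is evaluated with negligible error. Each iteration is an evaluation followed by a partial sum, on an array indexed by the $O(m^6n^4)$ pairs $(k,\nu)$.

The functions $\sigma_\la$ and $\nabla\sigma_\la$ are given by explicit formulas in our instructions. To evaluate $a_l$ and $\nabla a_l$ at $y$, first tabulate their derivatives on the spatial grid. Round $y/\tau$ by Lemma \ref{lemround}, read the table at that point by Proposition \ref{proproute}, and sum the Taylor polynomial. Since $\mu\tau\le Cn^{-1/2}$, a fixed degree gives negligible error by \eqref{eqak}. One more partial sum gives the phases $\theta_k$. There are polynomially many packets, so these errors change $W_\la(t_k)$ negligibly in operator norm.

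\emph{Step 3: the packet sums.} For a packet centered at $(y,\eta)$, round $\mu y/2\pi$ to $j\in\Z^3$ and $\eta/\mu$ to $l_0\in\Z^3$, using Lemma \ref{lemround}. Write each frequency as $\xi=\mu(l+\beta)$, with $l\in\Z^3$ and $\beta\in[0,1)^3\cap\mu^{-1}\Z^3$. Put $y'=\mu y-2\pi j$ and $\eta'=\eta/\mu-l$. The exponentials in \eqref{eqgauss} factor as
\[
e^{-|\beta|^2/2}\cdot e^{-2\pi ij\cdot\beta}\cdot e^{-|\eta'|^2/2-i\mu y\cdot l}\cdot e^{\beta\cdot(\eta'-iy')} .
\]
The terms with $|l-l_0|_\infty>m$ are negligible. In the others $|\eta'-iy'|\le Cm$, so the last factor equals
\[
\sum_{|\alpha|\le C'm}\beta^\alpha(\eta'-iy')^\alpha/\alpha!
\]
up to a negligible error.

For each of the $O(m^6)$ choices of $\alpha$ and $l-l_0$, accumulate the numbers
\[
b_\nu e^{i\theta_\nu}e^{-|\eta'|^2/2-i\mu y\cdot l}(\eta'-iy')^\alpha/\alpha!,
\]
multiplied by their rounding weights, at the addresses $(k,l,j\bmod\mu)$. Every nonzero load has an integer address, so Proposition \ref{proproute} applies. Since $|l|\le C\mu$, there are $O(n\mu^6)=O(n^4)$ such addresses. Take the discrete Fourier transform in $j$, multiply by $\beta^\alpha e^{-|\beta|^2/2}$ and the normalizing constant, and sum over the choices. This gives the Fourier coefficients of $W_\la(t_k)b$. The adjoint is obtained from the adjoint operations in reverse order, with reading in place of accumulation.

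In $J^{-1}$ we replace $1/a$ by $O(m)$ terms of the series $C^{-1}\sum_i(1-a/C)^i$, where $C\ge\sup a$. We conclude that $\mcs_k$ and $\mca_k$ have fast approximations with negligible error in operator norm. For fixed $\mathsf a$ these approximations are real linear maps, because all keys and rounding weights depend on $\mathsf a$ alone.

\emph{Step 4: solving the recursion.} Set $(Eg)_k=\mcs_k\sum_{1\le l\le k}\mca_lg_l$. Then
\[
(\mcp Eg)_k-g_k=(\mcs_k\mca_k-\id)g_k+(\mcs_k-U_{k-1}\mcs_{k-1})\sum_{l<k}\mca_lg_l .
\]
In the norm $\max_ke^{-\gamma t_k}\|g_k\|$, Proposition \ref{proppar} gives
\[
\|\mcp E-\id\|\le\tfrac18+Cm^2/\gamma\le\tfrac14\qquad\text{for }\gamma=8Cm^2.
\]
Let $\mcp',E'$ be the fast approximations of $\mcp,E$. Their errors are lower triangular in $k$ with negligible blocks, so they are negligible in the weighted norm too. Hence $\|\mcp'E'-\id\|\le1/2$.

Starting from zero, iterate $Y\leftarrow Y+E'(g-\mcp'Y)$, with $g$ as computed in Step 1. Each iteration halves the weighted residual. After $O(m^2)$ iterations the residual is negligible without the weight. In the unweighted norm, $\|\mcp^{-1}\|\le Cn$ by the energy estimate, and the same then holds for $\mcp'$. We have therefore solved \eqref{eqrec} with negligible error.

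This gives $\p_tw(t_k)$. Summing the integrals of $q$ from Step 1 gives $w(t_k)$. The operations $R$ and $\Pi$, the integral defining $\bar w$, and restriction to $G$ are fast, and they keep errors negligible. Finally, all values in the program are at most $e^{Cm^2}$. The largest arise from the weight in Step 4, while the Taylor expansions produce at most $e^{Cm\log m}$. So the program has size $Cm^p$ for an absolute $p$.
\end{proof}

\section{The approximation theorem and its optimality}\label{sec-app}
Let $\Theta$ be a perceptron with $M_0$ levels and $K_0$ units, with input $(z,y)\in G\times\R$ and outputs $c_\Theta(z,y)$, $F_\Theta(z,y)$. Let $\Phi_n$ be the block of Proposition \ref{propblock}, for the constant $B$ of Proposition \ref{propite}. Our network starts from $u^{(0)}=0$ and performs $\lceil sm\rceil+1$ rounds
\begin{equation}\label{eqround}
(u^{(j+1)},v^{(j+1)})=\Phi_n\big(c_\Theta(z,u^{(j)}),\ f_n-F_\Theta(z,u^{(j)})\big),
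\end{equation}
carrying $f_n$ and $z$ along in additional units. Its output $h(f;\Theta)$ is the last $v^{(j)}$.

\begin{theorem}\label{thmmain}
Consider the source problem of Section \ref{sec-inv}, in case {\rm(S)} or {\rm(Q)}, and let $A>0$. There is an absolute constant $p$ such that the following holds for all large $n=2^m$.
\begin{enumerate}
\item The network \eqref{eqround} has
\[
M\le C\big(M_0\log n+(\log n)^p\big)\ \text{levels},\qquad K\le K_0+C(\log n)^p\ \text{units per level}.
\]
Its weights outside $\Theta$ depend on the medium only through the a priori bounds of Section \ref{sec-inv}.
\item If $|c-c_\Theta|+|F-F_\Theta|\le n^{-s-5}$ on $G\times\R$, then for all $(f,u)\in\mcd(A)$ and $1\le r\le s+1$,
\begin{equation}\label{eqmain}
\big\|\phi u-I\big(\phi\,h(f;\Theta)\big)\big\|_{H^r(\T^4)}\le Cn^{-(s+1-r)} .
\end{equation}
\item Such a $\Theta$ can be chosen so that all weights lie in $[-2,2]$, $M\le C(\log n)^p$, and $K\le C_\theta n^\theta$ for every $\theta>0$. If $c,F$ are of Gevrey order $\nu>1$, in particular if they are analytic, then
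\[
M\le C(\log n)^p,\qquad K\le C(\log n)^{p+5\nu}.
\]
Here the cut-off in Section \ref{sec-inv} is taken of Gevrey order $\nu$, and the constants depend also on the higher derivatives of $c,F$.
\end{enumerate}
\end{theorem}

Some comments precede the proof. For $r<s+1$, accuracy $\delta$ is reached with $n\approx\delta^{-1/(s+1-r)}$. For a Gevrey medium the network then has $(\log(1/\delta))^{O(1)}$ weights, counting every copy of a shared weight, although the sources have only finite regularity. One evaluation takes $n^4(\log n)^{O(1)}$ arithmetic operations, which is nearly linear in the size of the output. No assumption on trapping or caustics is made. The exponent $p$ given by the proof is large, and we have not tried to reduce it.

\begin{proof}[Proof of Theorem \ref{thmmain}]
Part (1) follows from Proposition \ref{propblock}, since there are $O(m)$ rounds. Under the hypothesis of (2), the functions in \eqref{eqround} satisfy the assumptions of Proposition \ref{propite}, which gives \eqref{eqmain}.

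For (3), recall that $c-1$ and $F$ have compact support in $t$ and in their last variable $y$. Clip $y$ to a larger interval, and extend both functions periodically to a five-dimensional torus. Let $N_n$ be the least degree at which their Fourier partial sums have uniform error at most $n^{-s-6}$. For smooth functions the Fourier coefficients decay faster than every power, so $N_n\le C_\theta n^\theta$ for each $\theta>0$. For Gevrey order $\nu$ they are bounded by $C\exp(-|k|^{1/\nu}/C)$, so $N_n\le Cm^\nu$.

Each of the $O(N_n^5)$ terms is a bounded multiple of the cosine of an affine function. This is a program of size $Cm$ without exchanges. By Lemma \ref{lemprog}, with $C$ large, a perceptron with $O(m^{p_0})$ levels and units computes it within $n^{-s-12}$. Placing these perceptrons side by side and adding their outputs, we obtain $\Theta$ with $M_0\le Cm^{p_0}$ and $K_0\le CN_n^5m^{p_0}$. Increasing $p$ finishes the proof.
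\end{proof}

The small data estimate of \cite{UW} has the following counterpart, in which our rounds play the role of their levels. In case (S), suppose that $F_u(z,0)=0$, and restrict to the data in $\mcd(A)$ with $|u|\le C\eps$. This holds when $\|f\|_{H^s}\le\eps$ is small. Clip $u^{(j)}$ to $[-C\eps,C\eps]$ before applying $\Theta$, which does not increase $E_j$. Only the first term of \eqref{eqerr} contributes a multiple of $E_j$, and $F$ has Lipschitz constant $O(\eps)$ on this interval. So \eqref{eqcontr} becomes $E_{j+1}\le C\eps E_j+Cn^{-s}$. Given an integer $\ell\ge1$, take $n\approx\eps^{-2\ell/(s+1)}$. Then $E_{2\ell}\le C_\ell n^{-s}$. Thus $2\ell+1$ rounds give the error $C_\ell\eps^\ell$ in $H^{(s+1)/2}$, at all frequencies, with a block of size $(\ell\log(1/\eps))^{O(1)}$.

The next result shows that the order in \eqref{eqmain} is sharp and that the depth is optimal up to the exponent $p$. This holds for each individual medium of the type considered in \cite{UW}. In particular, no network on a grid converges uniformly at the endpoint $r=s+1$.

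\begin{prop}\label{proplow}
Suppose that in \eqref{eqnon} we have $c=c(x)$ and $F(z,0)=F_u(z,0)=0$. Let $s>1$, $1\le r\le s+1$, and let $\phi$ not vanish identically on $V$. Suppose that a network \eqref{eqnet} with input $f_n$, with $M$ levels, and with any number of units and any weights, satisfies
\[
\|\phi u-I(\phi h(f))\|_{H^r}\le\delta\qquad\text{for all }(f,u)\in\mcd(A).
\]
Then $\delta\ge C^{-1}n^{-(s+1-r)}$ and $M\ge C^{-1}\log(1/\delta)-C$.
\end{prop}

\begin{proof}
Let $P=\p_t^2+c^2\Delta$, and choose $z_*=(t_*,x_*)\in V$ with $\phi(z_*)\ne0$. Let $S(x)$ solve $|\nabla S|=1/c$ near $x_*$, and let $\psi\in C_0^\infty(V)$ be real and supported near $z_*$, with $\psi(z_*)=1$. Put
\[
u=\eps\la^{-s-1}\psi(z)\cos\big(\la(t-S(x))\big),\qquad f=Pu+F(z,u).
\]
The leading terms in $Pu$ cancel, so $(f,u)\in\mcd(A)$ for a fixed small $\eps$ and all $\la\ge1$. Take $\la=C_3n$ with a large integer $C_3$. The part of $\phi u$ with time frequency greater than $n/2$ in absolute value then has $L^2$ norm at least $C^{-1}n^{-s-1}$. The function $I(\phi h)$ has no such frequencies. This proves the first bound.

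For the second bound we may assume that $\delta$ is small. Let $v$ be the smooth solution of $Pv=0$ with $\p_tv(t_*)=0$, where $v(t_*)$ is supported near $x_*$ and $v(z_*)=1$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $k=2s+5$ and small $\eps>0$, set
\[
u_0=\eps^k\vartheta\big((t-t_*)/\eps\big)v,\qquad f=Pu_0 .
\]
Then $f$ is supported in $V\cap\{t_*-\eps\le t\le t_*\}$, and $\|f\|_{H^s}\le C\eps^{k-s-2}$. The usual contraction argument for small sources \cite[Section 3]{UW} gives a solution with $\|u\|_{H^{s+1}}\le C\|f\|_{H^s}$. Since $P(u-u_0)=-F(z,u)$, we have $|u-u_0|\le C\|f\|_{H^s}^2\le C\eps^{k+1}$. So $|\phi u|\ge C^{-1}\eps^k$ on a fixed box in $t>t_*$.

The input $f_n$ vanishes outside $C(1+n\eps)$ time slices of $G$. The output at $z$ depends only on the inputs at the points $z+\sum_{l\in\Lambda}\mathsf d_l$, where $\Lambda\subset\{0,\dots,M-1\}$. Hence $h(f)=h(0)$ outside $C2^M(1+n\eps)$ slices. If $2^M(\eps+1/n)$ is smaller than a suitable constant, these two outputs agree on a fixed proportion of the grid points in the box. In that case, \eqref{eqtrig} and the first bound give
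\[
C^{-1}\eps^k\le\|\phi u-\phi h(f)\|_G+\|\phi h(0)\|_G\le2\delta+Cn^{-s-1}\le C\delta .
\]
This is impossible for $\eps=(C_4\delta)^{1/k}$ with $C_4$ large. For this $\eps$ we conclude that $2^M(\eps+1/n)\ge C^{-1}$. The first bound also gives $1/n\le C\delta^{1/s}\le C\delta^{1/k}$. Therefore $2^M\ge C^{-1}\delta^{-1/k}$.
\end{proof}

We close with the meaning of the parameters. The only weights that depend on the medium are those of $\Theta$. For the parameters of Theorem \ref{thmmain}(3), evaluating this perceptron returns $c$ and $F$ with error at most $n^{-s-5}$, on the grid points and amplitudes that the waves reach. As in \cite{UW}, this is a statement about the constructed parameters. Whether every parameter set that fits the data in $V$ is close to the medium is a stability question for the inverse problem, which we do not address.

\end{document}
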